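# Set-Based Recurrent Graph Neural Networks Beyond Reachability and Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet (2026) proved that converging regular GNNs with finite vocabulary, whose game is admissible, ordered and monotone, compute exactly the Boolean closure $\mathbf B\Sigma_1^\Diamond$ of reachability and safety. He left open whether this fragment is a ceiling on undirected graphs. We remove the last two hypotheses and obtain two larger equivalences, both effective in both directions. Without monotonicity, the nets compute exactly the Boolean combinations of *persistent* least fixed-point formulas. These formulas form a decidable class, and on graphs without sinks they cover the whole first level of the alternation hierarchy. Without monotonicity and order, and on undirected graphs, the nets compute exactly the queries of *guarded* modal partial fixed-point logic. This logic strictly contains the full modal $\mu$-calculus, so the open question has a negative answer. The nets use one layer, max aggregation, integer weights and Boolean embeddings.

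## Introduction

A recurrent graph neural network (GNN) repeats one message-passing layer until its embeddings converge. For set-based aggregation, Bonet (2026) associates with a well-behaved net a finite dynamical system, its *game*. In the game, a vertex computes its next value from its atomic type and the set of values of its neighbors. Bonet's main theorem equates RATCHET nets, whose game is admissible, ordered and monotone, with the fragment $\mathbf B\Sigma_1^\Diamond$ of the modal $\mu$-calculus $\mathrm L\mu$.

Bonet also shows that four queries, among them $\mathrm{EG}\,p$ and $\mathrm{EF}\,\mathrm{EG}\,p$, are beyond all admissible nets on directed graphs. He reads this barrier as saying that $\mathbf B\Sigma_1^\Diamond$ is all that a finite vocabulary allows, and asks about undirected graphs.

We show that the fragment is not a ceiling in either setting, and we identify what replaces it:

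- **An equivalence without monotonicity.** On directed graphs, ordered admissible nets compute exactly the Boolean combinations of persistent $\Sigma_1^\mu$ formulas (Theorems 4 and 5). This strictly extends $\mathbf B\Sigma_1^\Diamond$ (Proposition 7).
- **An equivalence without monotonicity or order.** On undirected graphs, admissible nets compute exactly the queries of guarded modal partial fixed-point logic, GPFP (Theorems 9 and 10).
- **Arbitrary alternation over a finite vocabulary.** On undirected graphs, admissible nets compute every $\mathrm L\mu$ query, and also PSPACE-complete queries (Corollary 11).
- **The barrier that remains.** Guardedness cannot be dropped from the logic (Proposition 12).

The main obstacle is that the game has no memory: a vertex cannot read its own previous value. Evaluating nested fixed points requires holding one set still while another is computed. On undirected graphs we use the identity $\Diamond\Box\Diamond X=\Diamond X$, which lets a set of the form $\Diamond X$ be stored by passing it back and forth across the edges. We then build a synchronization protocol whose entire memory is of this form.

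**Roadmap.** We first reduce nets to tables. The next two sections state the two equivalences, followed by related work and conclusions. Complete proofs are in the appendix.

## Nets, Tables, and Games

Graphs $x$ are finite and directed, and $N(u)$ is the set of successors of vertex $u$. Each vertex has an atomic type $\mathsf{atp}(u)$ from a fixed finite set $\mathsf{ATP}$. A graph is *undirected* if its edge relation is symmetric; loops are allowed. A *query* assigns a truth value to each pointed graph $(x,u)$.

We use Bonet's architecture. A vertex of type $\alpha$ starts at an embedding $\mathbf e_\alpha\in\mathbb R^W$. All vertices then synchronously apply
$$\mathrm{Net}(\alpha,z,S)=\rho(A_\alpha z+B_\alpha{\oplus}S+C_\alpha),$$
where $z$ is the current embedding, $S$ is the set of successor embeddings, and $\oplus\emptyset=0$.

Let $F_\alpha(S)$ be the limit of $z\mapsto\mathrm{Net}(\alpha,z,S)$, iterated from $\mathbf e_\alpha$ with $S$ frozen. The net has *finite vocabulary* if the operators $F_\alpha$, starting from the values $F_\alpha(\emptyset)$, are defined on and generate a finite set $\mathcal V$.

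A *table* is a map $\mathcal T:\mathsf{ATP}\times\wp(\mathcal V)\to\mathcal V$ with $\mathcal V$ finite. We always discard values that are not generated from the $\mathcal T(\alpha,\emptyset)$. The table of a net is $\mathcal T(\alpha,S)=F_\alpha(S)$. The *game* of a table on $x$ is
$$E^0_u=\mathcal T(\mathsf{atp}(u),\emptyset),\qquad E^{k+1}_u=\mathcal T(\mathsf{atp}(u),\{E^k_v\mid v\in N(u)\}).$$
If the game converges, its limit $\lambda$ satisfies
$$\lambda(u)=\mathcal T(\mathsf{atp}(u),\{\lambda(v)\mid v\in N(u)\}).\tag{1}$$

**Definition 1 (Admissible and ordered nets).** A net with finite vocabulary is *admissible on* a class $\mathcal C$ of graphs if, on every graph in $\mathcal C$:

- its run converges, to embeddings $\Phi_u$;
- it is regular, that is, $\Phi_u=F_{\mathsf{atp}(u)}(\{\Phi_v\mid v\in N(u)\})$; and
- its game converges to $\Phi$.

A table, or an admissible net, is *ordered* if some partial order $\preceq$ on $\mathcal V$ satisfies $E^k_u\preceq E^{k+1}_u$ in every game on $\mathcal C$. If no class is named, $\mathcal C$ is the class of all graphs.

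A net or table *computes* a query if the query is obtained from the limit by a readout $\mathcal V\to\{0,1\}$. RATCHET nets are the ordered admissible nets whose table is also monotone: $\mathcal T(\alpha,S)\preceq\mathcal T(\alpha,S')$ whenever each element of $S$ lies below an element of $S'$.

**Lemma 2 (Tables and nets).** *A query on $\mathcal C$ is computed by a net admissible on $\mathcal C$ iff it is computed by a table whose game converges on $\mathcal C$. The same holds for ordered nets and ordered tables. The net can be built effectively, with max aggregation, clipped ReLU, integer weights, and embeddings in $\{0,1\}^W$.*

## Equivalence with Persistent Least Fixed Points

The class $\Sigma_1^\mu$ consists of the closed formulas built from literals, variables, $\land$, $\lor$, $\Diamond$, $\Box$ and $\mu$. Its $\Box$-free part is $\Sigma_1^\Diamond$, and $\mathbf B$ denotes Boolean closure. Let $x_u^k$ be the unravelling of $(x,u)$ cut at depth $k$, that is, the tree of walks from $u$ of length at most $k$. Formulas are evaluated on trees at the root.

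**Definition 3 (Persistence).** A formula $\varphi\in\Sigma_1^\mu$ is *persistent* if $x_u^k\vDash\varphi$ implies $(x,u)\vDash\varphi$, for all $x$, $u$ and $k$.

Every $\Sigma_1^\Diamond$ formula is persistent. Well-foundedness, $\mu X.\Box X$, is not.

**Theorem 4 (Net-to-logic).** *From the table of an ordered admissible net one can compute persistent formulas $\theta_e$, for $e\in\mathcal V$, such that $(x,u)\vDash\theta_e$ iff $\Phi_u\succeq e$. Hence every query the net computes is a Boolean combination of persistent formulas.*

Bonet's translation propagates lower bounds through the table, which requires monotonicity. Ours propagates the *set* of limits that remain possible after a finite part of the graph has been seen.

**Theorem 5 (Logic-to-net).** *From a Boolean combination of persistent formulas one can construct an ordered admissible net that computes it.*

Persistence is a semantic condition, but it can be checked, and it costs nothing when every vertex has a successor.

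**Corollary 6.** *(i) It is decidable whether a $\Sigma_1^\mu$ formula is persistent. (ii) Restricted to graphs without sinks, the queries computed by ordered admissible nets are exactly those of $\mathbf B\Sigma_1^\mu$.*

### Examples

By Corollary 6, $\mathrm{EG}\,p$ is computable on graphs without sinks, although Bonet's barrier excludes it on general graphs. The next query asks whether one can reach a vertex that has successors, all of which satisfy $p$.

**Proposition 7 (Separation).** *The formula $\mu X.((\Diamond\top\land\Box p)\lor\Diamond X)$ is persistent. It is not equivalent to any $\mathbf B\Sigma_1^\Diamond$ formula, even on undirected graphs.*

## Equivalence with GPFP on Undirected Graphs

We now drop the order as well, and require admissibility on undirected graphs.

**Definition 8 (GPFP).** The formulas are
$$\varphi::=\alpha\mid X\mid\neg\varphi\mid\varphi\land\varphi\mid\Diamond\varphi\mid\mathbf{pfp}_i[X_1\leftarrow\varphi_1,\dots,X_m\leftarrow\varphi_m].$$
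Each bracketed system must be *guarded*: within each $\varphi_j$, every free occurrence of $X_1,\dots,X_m$ lies under a $\Diamond$. Variables may occur negatively, and $\Box$ abbreviates $\neg\Diamond\neg$.

A formula is evaluated at $(x,u)$ inside the connected component of $u$. The *stages* of a system are $\bar X^0=(\emptyset,\dots,\emptyset)$ and $\bar X^{t+1}=\bar\varphi(\bar X^t)$. If they are eventually constant, $\mathbf{pfp}_i$ denotes the $i$-th component of their limit. Otherwise it denotes $\emptyset$.

**Theorem 9 (Net-to-logic).** *Every query computed by a net admissible on undirected graphs is definable there in GPFP. The formula is computable from the table.*

**Theorem 10 (Logic-to-net).** *From every closed GPFP formula one can construct a net that is admissible on undirected graphs and computes the formula on them.*

Theorem 10 is the harder direction. The formula is first turned into a machine that can test whether a set of vertices is empty. A vertex cannot perform such a global test, so a set of leaders perform it, each on its own region. When their runs diverge, some leaders are eliminated and the computation restarts. One leader always survives, and after the last restart every test is answered correctly.

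Encode a word $w_1\cdots w_n$ with $n\ge2$ as an undirected path, pointed at its first vertex, whose $i$-th vertex has type $(w_i,\ i\bmod 3)$.

**Corollary 11.** *(i) Nets admissible on undirected graphs compute every $\mathrm L\mu$ query on those graphs. (ii) On encoded words they decide exactly the languages in $\mathrm{DSPACE}(n)$. In particular, they compute PSPACE-complete queries and queries not definable in monadic second-order logic (MSO).*

So alternation is no obstacle on undirected graphs. The obstacle that remains comes from equation (1), which prevents a vertex from recording an unbounded comparison between two neighbors.

**Proposition 12 (Barrier).** *There is an unguarded system with increasing stages whose limit is not computed by any net admissible on undirected graphs.*

## Related Work

**Set-based recurrent GNNs.** The model, and the notions of regularity, vocabulary and game, are due to Bonet (2026). His equivalence and the formal statement of his barrier are consistent with our results. Proposition 7 and Corollary 11 refute only the reading of that barrier as an upper bound of $\mathbf B\Sigma_1^\Diamond$.

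**Halting and converging GNNs.** Bollen et al. (2025) express the graded $\mu$-calculus using a global halting condition. As Bonet reports, Bollen et al. (2026) replace halting by convergence on undirected graphs, using counters that grow with the graph. Corollary 11 obtains the counting-free calculus with Boolean embeddings and nets that are regular and admissible. It does not cover graded modalities. Kuusisto and Lutz (2026) survey other acceptance conditions.

**Distributed automata.** A table is essentially a *forgetful* automaton in the sense of Kuusisto and Reiter (2017), read at convergence. They show that on directed paths such automata recognize just the regular languages, in contrast with Corollary 11. Corollary 6(i) borrows their periodicity argument. Reiter (2017) characterizes $\Sigma_1^\mu$ by automata with memory that are both quasi-acyclic and insensitive to timing. This is the closest precedent for Theorem 4. Order resembles quasi-acyclicity, but we make no assumption about timing.

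**Partial fixed points and protocols.** Modal inflationary and partial fixed points were studied by Dawar, Grädel and Kreutzer (2004) and Kreutzer (2002). Evaluating partial fixed points by while-programs is classical (Abiteboul and Vianu 1991), as is the identity $\Diamond\Box\Diamond=\Diamond$ for a Galois connection. Our protocol uses three known devices: echo waves (Chang 1982; Segall 1983), synchronizer clocks (Awerbuch 1985) kept modulo a constant, and restarts with fewer leaders (Czerner et al. 2021). What we add is a way to run them at vertices that have no memory.

## Conclusions

The fragment $\mathbf B\Sigma_1^\Diamond$ reflects the monotonicity of RATCHET nets. Removing monotonicity gives exactly the Boolean closure of the persistent least fixed points. Removing order too gives, on undirected graphs, exactly GPFP, and with it the entire $\mu$-calculus.

These are results about expressive power. The constructed tables are very large, and we give no new test on the weights of a trained net. The nets of Theorem 10 are guaranteed to converge only on undirected graphs, and we do not treat unordered games on directed graphs.

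## References

- Abiteboul, S.; Vianu, V. 1991. Datalog extensions for database queries and updates. *JCSS* 43.
- Arnold, A.; Niwiński, D. 2001. *Rudiments of μ-Calculus*. North-Holland.
- Awerbuch, B. 1985. Complexity of network synchronization. *JACM* 32.
- Bollen, J.; Van den Bussche, J.; Vansummeren, S.; Virtema, J. 2025. Halting recurrent GNNs and the graded μ-calculus. *KR*.
- Bollen, J.; et al. 2026. Paper on halting versus converging recurrent GNNs, cited as described in Bonet (2026).
- Bonet, B. 2026. Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932.
- Bruse, F.; Friedmann, O.; Lange, M. 2015. On guarded transformation in the modal μ-calculus. *Logic J. IGPL* 23.
- Chang, E. 1982. Echo algorithms. *IEEE Trans. Software Eng.* 8.
- Czerner, P.; Guttenberg, R.; Helfrich, M.; Esparza, J. 2021. Decision power of weak asynchronous models of distributed computing. arXiv:2102.11630.
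- Dawar, A.; Grädel, E.; Kreutzer, S. 2004. Inflationary fixed points in modal logic. *ACM TOCL* 5.
- Kreutzer, S. 2002. *Pure and Applied Fixed-Point Logics*. PhD thesis, RWTH Aachen.
- Kuusisto, A.; Lutz, C. 2026. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.
- Kuusisto, A.; Reiter, F. 2017. Emptiness problems for distributed automata. arXiv:1705.02609.
- Reiter, F. 2017. Asynchronous distributed automata: a characterization of the modal mu-fragment. arXiv:1611.08554.
- Segall, A. 1983. Distributed network protocols. *IEEE Trans. Inf. Theory* 29.
- Streett, R.; Emerson, E. A. 1989. An automata theoretic decision procedure for the propositional mu-calculus. *Inf. Comput.* 81.

# Appendix

We use three standard facts about $\mathrm L\mu$.

- **Bekić's principle.** Each component of the least solution of a positive system of modal equations is effectively definable in $\Sigma_1^\mu$ (Arnold and Niwiński 2001).
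- **Guarded form.** Every formula is effectively equivalent to one in which a modality separates each bound variable occurrence from its binder (see Bruse, Friedmann and Lange 2015).
- **Decidability.** Satisfiability is decidable, and satisfiable formulas have finite models (Streett and Emerson 1989).

## Appendix for section: Nets, Tables, and Games

**Proof of Lemma 2.** An admissible net and its table have the same limits, which gives one direction.

Conversely, given $\mathcal T$, take registers $s_e$ for $e\in\mathcal V$ and $h_S$ for $S\subseteq\mathcal V$. Let $m_e$ be the maximum of $s_e$ over the successors, and let $\mathrm{clip}(a)=\min(1,\max(0,a))$. A vertex of type $\alpha$ applies
$$h_S:=\mathrm{clip}\Big(1-|S|+\sum_{e\in S}m_e-\sum_{e\notin S}m_e-s_{\mathcal T(\alpha,S)}\Big),$$
$$s_e:=\mathrm{clip}\Big(s_e+\sum_{S:\,\mathcal T(\alpha,S)=e}h_S-\sum_{S:\,\mathcal T(\alpha,S)\ne e}h_S\Big).$$
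Let $\hat e$ be the embedding with $s_e=1$ and all other registers $0$. Put $\mathbf e_\alpha=\widehat{\mathcal T(\alpha,\emptyset)}$.

Suppose that $s$ is a one-hot code of a value at every vertex. The first rule sets $h_S=1$ exactly when $S$ is the set of successor values and $\mathcal T(\alpha,S)$ differs from the current value. The second rule keeps the value if $h=0$, and sets it to $\mathcal T(\alpha,S)$ if $h$ is the one-hot code of $S$. By induction on $k$:

- at times $2k$ and $2k+1$, the block $s$ at $u$ encodes $E^k_u$;
- at times $2k+1$ and $2k+2$, the block $h$ encodes $\{E^k_v\mid v\in N(u)\}$ if $E_u^{k+1}\ne E_u^k$, and is zero otherwise.

So the run converges to $\widehat{\lambda(u)}$ on every graph in $\mathcal C$.

With the successors frozen at $\{\hat e\mid e\in S\}$, the run equals $\widehat{\mathcal T(\alpha,S)}$ from time 3 on. Hence the table of the net is a copy of $\mathcal T$. Regularity follows from (1), and the game conditions are inherited from $\mathcal T$. ∎

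## Appendix for section: Equivalence with Persistent Least Fixed Points

A table assigns a value to each finite tree by bottom-up evaluation, and this value is the limit of the game at the root. Every element of $\mathcal V$ is the value of some tree, and $E^k_u$ is the value of $x_u^k$.

**Proof of Theorem 4.**

**The system.** Take a variable $X_A$ for each $A\subseteq\mathcal V$. For $\mathcal B\subseteq\wp(\mathcal V)$, say that $(\alpha,\mathcal B)$ *forces* $A$ if $\mathcal T(\alpha,S)\in A$ for every $S\subseteq\bigcup\mathcal B$ that meets each member of $\mathcal B$. Put $X_{\mathcal V}=\top$ and, for $A\neq\mathcal V$,
$$X_A=\bigvee_{(\alpha,\mathcal B)\text{ forces }A}\Big(\alpha\land\bigwedge_{B\in\mathcal B}\Diamond X_B\land\Box\bigvee_{B\in\mathcal B}X_B\Big).$$
We claim that the least solution is $X_A=\{u\mid\lambda(u)\in A\}$.

**Soundness.** By (1) and the definition of forcing, these sets form a pre-fixed point. So they contain the least solution.

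**Completeness.** Let $\approx_0$ relate all pointed graphs. Let $\approx_{k+1}$ relate those with the same atomic type and the same set of $\approx_k$-classes of successors. Put
$$P_k(u)=\{\lambda(u')\mid(x',u')\approx_k(x,u)\}.$$
We show by induction on $k$ that $P_k(u)\subseteq A$ puts $u$ in $X_A$ in the least solution. For $k=0$ we have $P_0(u)=\mathcal V$, so $A=\mathcal V$.

Suppose $P_{k+1}(u)\subseteq A$. Let $\alpha=\mathsf{atp}(u)$ and $\mathcal B=\{P_k(v)\mid v\in N(u)\}$. By induction each successor $v$ lies in $X_{P_k(v)}$, so it suffices to show that $(\alpha,\mathcal B)$ forces $A$.

Let $S\subseteq\bigcup\mathcal B$ meet each member of $\mathcal B$. For each $v\in N(u)$ and each $e\in S\cap P_k(v)$, choose a pointed graph that is $\approx_k$-equivalent to $(x,v)$ and has limit $e$. Take disjoint copies, and make their points the successors of a new vertex of type $\alpha$. The new vertex is $\approx_{k+1}$-equivalent to $u$ and has limit $\mathcal T(\alpha,S)$. Thus $\mathcal T(\alpha,S)\in P_{k+1}(u)\subseteq A$, which completes the induction.

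We need the claimed identity, and use it, only for the up-sets $A=\{e'\mid e'\succeq e\}$. For other $A$ only the two inclusions just proved are asserted. Let $A$ be such an up-set and let $\lambda(u)\in A$. Then $E_u^k\succeq e$ for some $k$. The value $E^k_u$ depends only on the $\approx_{k+1}$-class of $u$, and the game is ordered, so $P_{k+1}(u)\subseteq A$. Hence $u\in X_A$.

**The formulas.** Bekić's principle gives $\theta_e\in\Sigma_1^\mu$ defining this $X_A$, so $\theta_e$ holds exactly where $\lambda(u)\succeq e$. If $x_u^k\vDash\theta_e$, then $e\preceq E_u^k\preceq\lambda(u)$, so $\theta_e$ is persistent. Finally, $\lambda(u)=e$ is defined by $\theta_e\land\bigwedge_{e'\succ e}\neg\theta_{e'}$. ∎

**Proof of Theorem 5.** A product of ordered tables is ordered componentwise. By Lemma 2, it suffices to build an ordered table for one persistent formula $\varphi$. Applying persistence to the tree $x_u^{k+1}$ gives
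$$x_u^k\vDash\varphi\ \Longrightarrow\ x_u^{k+1}\vDash\varphi\qquad\text{for all }x,u,k.\tag{2}$$

**A finite congruence.** Put $\varphi$ in guarded form. Consider its finite closure under subformulas and unfolding of fixed points. By guardedness, the set of closure formulas true at a vertex is determined by its atomic type and the corresponding sets at its successors. This gives a table $\mathcal T_0$ that evaluates $\varphi$ on finite trees.

A *context* $C$ is a finite tree with one leaf marked as a hole, and $C[t]$ is obtained by replacing the hole with the tree $t$. Write $t\equiv t'$ if $C[t]$ and $C[t']$ agree on $\varphi$ for all $C$. Trees with the same $\mathcal T_0$-value are equivalent, so there are finitely many classes.

The class of a tree is determined by its root type and the set of classes of its immediate subtrees. Indeed, we can replace the subtrees one at a time by class representatives and then remove duplicates.

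The usual minimization procedure, applied to $\mathcal T_0$, computes the classes and contexts $C_1,\dots,C_n$ that distinguish them. Let $C_1$ be the bare hole, and let $H$ bound the heights of the $C_i$.

**The table.** Assign to a tree $t$ the value
$$\sigma(t)=\big(\min(\mathrm{height}(t),H),\ b(t)\big),$$
where $b(t)\in\{0,1\}^n$ lists the truth values of $\varphi$ on $C_1[t],\dots,C_n[t]$. This value is determined by the root type and the set of values of the immediate subtrees. So it defines a table with $E^k_u=\sigma(x_u^k)$.

**Order.** Put $(h,b)\preceq(h',b')$ if $h<h'$, or if $h=h'$ and $b\le b'$ componentwise. Suppose $x_u^k\ne x_u^{k+1}$, so that these trees have heights $k$ and $k+1$.

If $k<H$, the first coordinate increases. If $k\ge H$, it stays at $H$. In that case let $d_i$ be the depth of the hole of $C_i$. The trees $C_i[x_u^k]$ and $C_i[x_u^{k+1}]$ are the truncations of the latter at depths $k+d_i$ and $k+d_i+1$. By (2), $b(x_u^k)\le b(x_u^{k+1})$. So the game is ordered, and therefore converges.

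**Correctness.** The first bit of $b$ in the limit says whether $x_u^k\vDash\varphi$ for all large $k$. If so, $(x,u)\vDash\varphi$ by persistence.

Conversely, let $(x,u)\vDash\varphi$. Replace each fixed point in $\varphi$ by its $|V(x)|$-th approximant. The result is a modal formula that holds at $(x,u)$ and implies $\varphi$ on every graph. It holds on $x_u^k$ once $k$ reaches its modal depth. ∎

**Proof of Corollary 6.** (i) Let $\Pi_k$ be the set of pairs $(E_u^k,E_u^{k+1})$ that occur in games of $\mathcal T_0$. The set $\Pi_0$ can be read from the table. Attaching disjoint graphs to a new root shows that
$$\Pi_{k+1}=\{(\mathcal T_0(\alpha,\pi_1S),\mathcal T_0(\alpha,\pi_2S))\mid\alpha\in\mathsf{ATP},\ S\subseteq\Pi_k\},$$
where $\pi_1,\pi_2$ are the projections. So the sequence $\Pi_k$ is computable and eventually periodic, and (2) is decidable.

If (2) fails, $\varphi$ is not persistent. If it holds, the previous construction gives an ordered table for the query "$x_u^k\vDash\varphi$ for some $k$". Theorem 4 turns this table into an $\mathrm L\mu$ formula $\varphi'$. Then $\varphi$ is persistent iff $\varphi'\land\neg\varphi$ is unsatisfiable.

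(ii) Theorem 4 gives one inclusion. For the other, replace each $\Box\psi$ in a $\Sigma_1^\mu$ formula by $\Diamond\top\land\Box\psi$. This changes nothing on graphs without sinks.

The projection from $x_u^k$ to $x$ preserves types and edges. It also maps the children of every non-leaf onto the successors of its image. By induction on formulas, and on stages for $\mu$, it preserves the truth of the modified formulas. They are therefore persistent, and Theorem 5 applies. This argument also covers all of $\Sigma_1^\Diamond$. ∎

**Proof of Proposition 7.** Persistence follows from the previous paragraph.

A $\Sigma_1^\Diamond$ formula stays true when vertices or edges are added. So a Boolean combination of $n$ such formulas changes value at most $n$ times along an increasing chain of graphs.

Start from one undirected edge $rr'$ between two $\neg p$-vertices, and alternate two operations:

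1. Add a $p$-vertex $a$ and a $\neg p$-vertex $b$, with edges $ra$ and $ab$. The formula becomes true at $r$, with witness $b$.
2. Add the edge $rb$. Now every vertex has a $\neg p$-neighbor, and the formula is false.

The value at $r$ changes infinitely often. ∎

## Appendix for section: Equivalence with GPFP on Undirected Graphs

**Proof of Theorem 9.** Consider the guarded system
$$X_e\leftarrow\bigvee_{\mathcal T(\alpha,S)=e}\Big(\alpha\land\bigwedge_{e'\in S}\Diamond X_{e'}\land\bigwedge_{e'\notin S}\neg\Diamond X_{e'}\Big),\qquad e\in\mathcal V.$$
By induction, $X_e^{k+1}=\{u\mid E_u^k=e\}$. So the stages converge, and the query is a disjunction of components of their limit. ∎

**Proof of Theorem 10.** Until the end of Step 5, the graph $x$ is undirected and connected and has an edge. Thus every vertex has a neighbor.

For a function $f$ from vertices to a linear order, put
$$Mf(u)=\max_{v\in N(u)}f(v),\qquad mf(u)=\min_{v\in N(u)}f(v).$$
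A *latch* is a sequence of such functions with $y_0$ constant and $y_{t+1}=\max(y_t,Mp_t)$. The functions $p_t$ are arbitrary and are called *proposals*.

**Lemma A1 (Latches).** *We have $MmMf=Mf$, and in particular $\Diamond\Box\Diamond X=\Diamond X$. Every latch satisfies $y_t=Mm\,y_t$.*

*Proof.* Symmetry of the edges gives $f\le mMf$ and $Mm\,g\le g$. Hence $Mf\le MmMf\le Mf$. For a latch, $y_t=M\max(y_0,p_0,\dots,p_{t-1})$. ∎

A vertex can therefore recover its own latch values from its surroundings.

### Step 1: from formulas to machines

A *machine* has a finite set $Q$ of control states, some of them halting, and registers $\bar R=(R_1,\dots,R_n)$ that hold vertex sets. Each state $q$ has Boolean formulas $\beta_{q,1},\dots,\beta_{q,n},\gamma_q$ over atomic types and registers. From a non-halting state the machine moves by
$$R_i^{j+1}=\Diamond\beta_{q_j,i}(\bar R^j),\qquad q_{j+1}=\delta(q_j,b_j),$$
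where $b_j=1$ if $\gamma_{q_j}(\bar R^j)\neq\emptyset$, and $b_j=0$ otherwise. In a halting state $q$ it outputs the set $\gamma_q(\bar R)$.

The start state $q_0$ is non-halting, has all $\beta_{q_0,i}=\bot$, and has $\delta(q_0,0)=\delta(q_0,1)$. So the initial register contents do not matter.

**Lemma A2.** *Every closed GPFP formula is computed by a machine that halts on every $x$.*

*Proof.* First, machines can run finite-control programs with emptiness tests and assignments $P:=\Diamond\beta$ that leave all other registers unchanged.

Give each program register $P$ a companion $P'$ holding $\Diamond\neg P$. Since $P$ has the form $\Diamond X$, Lemma A1 shows that the update $(P,P')\leftarrow(\Diamond\neg P',\Diamond\neg P)$ preserves both. An assignment takes two moves. The first sets a scratch register $U\leftarrow\Diamond\beta$ and preserves all pairs. The second sets $(P,P')\leftarrow(\Diamond\beta,\Diamond\neg U)$ and preserves the other pairs. Each pair is initialized by $P:=\Diamond\bot$. Programs can also copy a register $P$, by computing $\Diamond\neg\Diamond\neg P$.

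Call a set *stored* if it is a Boolean function of the atomic types and registers, with that function kept in the finite control. We build a terminating subroutine for each formula $\varphi$, by induction. Given stored values for the free variables, it fills some private registers and returns a Boolean function that describes $\varphi$. The arguments of this function are the atomic types, the private registers, and *only those free variables that occur in $\varphi$ outside every $\Diamond$*.

Atoms, variables and connectives are immediate. For $\Diamond\psi$, run the subroutine for $\psi$ and make one assignment.

For $\mathbf{pfp}_i[\bar X\leftarrow\bar\varphi]$, store a stage as a copy of the private registers of $\bar\varphi$ together with the returned functions. Stage 0 uses the constant functions $\bot$. By guardedness, the returned functions do not have $\bar X$ among their arguments. So the description of a stage does not refer to the previous stage, and it has bounded size. The next stage is obtained by running the subroutines for $\bar\varphi$ and copying their results.

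Two stored stages can be compared by an emptiness test. Advance two copies at speeds one and two until $\bar X^t=\bar X^{2t}$ with $t\ge1$, as in Floyd's cycle detection. This terminates because the stages are eventually periodic. They are eventually constant iff $\bar X^{t+1}=\bar X^t$, which is checked with a third copy. Return $X_i^t$ or $\emptyset$ accordingly. ∎

### Step 2: the protocol

Fix such a machine and a linear order on $Q$. We first describe a protocol with unbounded integers. Let $B(u)$ be the set of vertices at distance at most 2 from $u$. As $u$ is reached from itself by a walk of length 2,
$$\max_{w\in B(u)}p(w)=\big(M\max(p,Mp)\big)(u).\tag{3}$$

**Variables.** At time $t$, vertex $u$ has:

- A *key* $K_t(u)=(z,j,q)\in\mathbb N\times\mathbb N\times Q$, initially $(0,0,q_0)$. We call $z$ its *epoch* and $j$ its *round*.
- The time $\tau_t(u)$ at which it acquired this key, initially $0$.
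- A status, *alive* or *dead*, initially alive. Live vertices are the leaders.
- A *report*, which is $0$, $1$ or absent, initially absent.
- Two *banks* $Y_i^0(u),Y_i^1(u)\in\mathbb N\times\mathbb N\times\{0,1\}$ for each register $R_i$. Initially $Y_i^p(u)=(0,p,0)$.

Tuples are ordered lexicographically, and $K\ge(z,j)$ compares the first two coordinates. A vertex in round $j$ evaluates Boolean formulas using its atomic type and, for $R_i$, the last bit of $Y_i^{j\bmod2}$.

**Events.** The following notions refer to time $t$.

- A vertex $w\in B(u)$ is a *child* of $u$ if it has the same key and $\tau_t(w)=\tau_t(u)+1$.
- A live vertex $v$ with key $(z,j,q)$ and $q$ non-halting *announces* if every vertex of $B(v)$ has that key and has a report. The announced key is $(z,j+1,\delta(q,b))$, where $b$ is the largest of these reports.
- Let $f_t(u)$ be the largest key held in $B(u)$. Let $g_t(u)$ be the largest of $K_t(u)$ and the keys announced in $B(u)$.
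- A vertex $u$ *objects in epoch $z$* if $B(u)$ contains a live vertex, all keys held in $B(u)$ have epoch $z$, and $f_t(u)>g_t(u)$. It then *issues* the key $(z+1,0,q_0)$.

**Updates.** All vertices pass from time $t$ to $t+1$ as follows.

1. $K_{t+1}(u)$ is the largest key held, announced or issued in $B(u)$.
2. $u$ becomes permanently dead if some vertex of $B(u)$ objects.
3. $u$ has a report at time $t+1$ iff, at time $t$, all of $B(u)$ holds the key $K_{t+1}(u)=(z,j,q)$ and all children of $u$ have reports. The report is the maximum of those reports and of the value of $\gamma_q$ at $u$.
4. A vertex $w$ with key $(z,j,q)$ proposes $(z,j,0)$ for $Y_i^{j\bmod2}$, and $(z,j+1,\beta_{q,i}(w))$ for the other bank. Each bank of $u$ becomes the maximum of its old value and the proposals from $N(u)$.

### Step 3: correctness

Set $K_t=K_0$ for $t<0$. Update 1 gives
$$K_{t+1}(u)\ge K_t(w)\qquad\text{for }w\in B(u).\tag{4}$$
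In particular, keys never decrease. The only key of epoch $z$ and round $0$ is $(z,0,q_0)$, and a key of positive round first appears by announcement.

**Lemma A3 (Keys advance slowly).** *Let $K_t(u)$ have epoch $z$ and round $j$.*

*(a) $K_{t-1}(u)$ has epoch at least $z-1$.*

*(b) If $j\ge1$, then $K_{t-2}(u)\ge(z,j-1)$.*

*(c) Let $\mathrm{dist}(u,w)+|s-t|\le k$. Then $K_s(w)$ has epoch at least $z-k$. If $j\ge k$, then $K_s(w)\ge(z,j-k)$.*

*Proof.* We prove (a) and (b) by induction on $t$. They are trivial for $t\le0$.

If $K_t(u)=K_{t-1}(w)$ with $w\in B(u)$, apply the induction hypothesis to $w$ and then use (4). If $K_t(u)$ was announced in $B(u)$ at time $t-1$, then $u$ had epoch $z$, round $j-1$ and a report at that time. By update 3 it had the same key at time $t-2$. If $K_t(u)$ was issued in $B(u)$, then $j=0$ and $u$ had epoch $z-1$.

For (c), inequality (4) gives $K_s(w)\ge K_{t-k}(u)\ge K_{t-2k}(u)$. Now apply (a), or (b), $k$ times. ∎

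Each objection kills a live vertex, so there are finitely many objections. Hence there is a largest epoch $Z$, and by (4) every vertex reaches it. Nobody objects in epoch $Z$. Consequently, a vertex that is alive while in epoch $Z$ never dies.

**Lemma A4 (Survival).** *Some vertex never dies.*

*Proof.* This is clear if $Z=0$. Otherwise let $z=Z-1$. Let $\kappa$ be the largest key of epoch $z$ ever held or announced; it exists because all vertices eventually leave epoch $z$.

Some vertex objects in epoch $z$, which requires two different keys of that epoch. So $\kappa$ has positive round, and some live vertex $v$ announces it at some time $t$.

For $u\in B(v)$ and $s\ge t$, we have $g_s(u)\ge\kappa$, and $u$ has epoch at least $z$. An objection by $u$ at time $s$ would therefore be in epoch $z$. It would require a held key of epoch $z$ above $\kappa$, which is impossible. So $v$ never dies. ∎

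Let $\kappa$ be a key of epoch $Z$ and positive round that some vertex holds. Call a vertex a *holder* if it holds $\kappa$ at some time. A holder is a *source* if it acquires $\kappa$ at a step in which $\kappa$ is announced in its ball. The child relation extends to holders by using their acquisition times. *Descendant* refers to its reflexive transitive closure.

We record two facts.

**(D1) Every holder descends from a source.** A non-source $u$ that acquires $\kappa$ at time $t+1$ has some $w\in B(u)$ holding $\kappa$ at time $t$. By (4), $w$ did not hold $\kappa$ earlier. So $u$ is a child of $w$, and we conclude by induction on the acquisition time.

**(D2) If $u$ has a report while holding $\kappa$, then every vertex of $B(u)$ is a holder, and every descendant of $u$ has had a report while holding $\kappa$.** This follows from update 3 by induction on time.

**Lemma A5 (Agreement).** *A source of $\kappa$ can leave $\kappa$ only for a key announced in its ball, and it has a report at that moment. Every key of epoch $Z$ that is held by some vertex is held by every vertex at some time.*

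*Proof.* Let a source $s$ leave $\kappa$ between times $t$ and $t+1$. Its ball contains an announcer of $\kappa$, which is still alive. By Lemma A3(b) and (4), all of $B(s)$ is in epoch $Z$ at time $t$. Since $s$ does not object, $f_t(s)\le g_t(s)$. No key is issued in $B(s)$, since that would be an objection in epoch $Z$. So $K_{t+1}(s)=g_t(s)$ is announced in $B(s)$, which requires $s$ to have a report.

If $\kappa$ is the largest key ever held, it spreads to every vertex by (4). Otherwise every source leaves it. Then (D1) and (D2) show that every holder has a report at some time, so all its neighbors are holders. By connectivity, every vertex is a holder.

Finally, Lemma A3(b) shows that the first key of epoch $Z$ at any vertex is $(Z,0,q_0)$. ∎

Thus all vertices pass through the same sequence $\kappa_0<\kappa_1<\cdots$ of keys of epoch $Z$. The first vertex to acquire $\kappa_{j+1}$ obtains it by an announcement made from $\kappa_j$. Hence $\kappa_j$ has round $j$.

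**Lemma A6 (Simulation).** *Whenever $\kappa_j$ exists, $\kappa_j=(Z,j,q_j)$. If $j\ge1$ and $u$ holds $\kappa_j$, then $Y_i^{j\bmod2}(u)=(Z,j,b)$, where $b=1$ iff $u\in R_i^j$.*

*Proof.* We use induction on $j$. The case $j=0$ is clear, so let $j\ge1$.

*Banks.* Suppose $u$ holds $\kappa_j$ at time $t$, and let $w\in N(u)$. By (4) and Lemma A3(b),
$$\kappa_{j-1}\le K_{t-1}(w)\le\kappa_j.$$
So $w$ held $\kappa_{j-1}$ before time $t$. It then proposed $(Z,j,b_w)$ for this bank, where $b_w=1$ iff $w\in\beta_{q_{j-1},i}(\bar R^{j-1})$. This holds by induction, or because $\beta_{q_0,i}=\bot$ when $j=1$.

All other proposals so far, and the initial value, are at most $(Z,j,0)$. So the bank equals $(Z,j,\max_w b_w)$, as required.

*Control.* The key $\kappa_j$ is announced from $\kappa_{j-1}$. For $j=1$, its control state is $q_1$ whatever the reports are.

For $j\ge2$, the banks used in round $j-1$ are correct. By update 3, each report in that round says whether some descendant lies in $\gamma_{q_{j-1}}(\bar R^{j-1})$. If this set is empty, all reports are $0$, and the announced state is $\delta(q_{j-1},0)$.

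Otherwise, by (D1), some member of the set descends from a source $s$. By Lemma A5, $s$ obtains $\kappa_j$ from an announcement that includes its own report, which is $1$. So the announced state is $\delta(q_{j-1},1)$. ∎

Let the machine halt after $h$ moves. Nothing is announced from a halting state, so the sequence of keys ends at some $\kappa_j$ with $j\le h$.

Eventually every vertex holds $\kappa_j$. The child relation is then fixed and acyclic, so eventually every vertex has a report. If $j<h$, the survivor of Lemma A4 would announce a larger key. Hence $j=h$.

From then on, keys, acquisition times and statuses are constant. The banks of parity $h$ hold $\bar R^h$, so the other banks receive constant proposals. The reports stabilize by acyclicity. Therefore **all variables stabilize, and their limit at $u$, together with $\mathsf{atp}(u)$, determines the output at $u$.**

### Step 4: the protocol is a finite guarded system

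**Latches.** The banks are latches by definition. The status is a latch by (3), with dead above alive.

The pair $y_t(u)=(K_t(u),-\tau_t(u))$ is also a latch. Let $w$ propose the largest of $(K_t(w),-\tau_t(w)-1)$ and the pairs $(\kappa,-t-1)$ for keys $\kappa$ that it announces or issues. We check that $y_{t+1}(u)$ is the maximum of $y_t(u)$ and the proposals from $B(u)$.

- If the key of $u$ changes, any $w\in B(u)$ that already holds the new key has $\tau_t(w)=t$, by (4). So all proposals with the new key carry the time $t+1$.
- If the key does not change, then $\tau_t(u)\le t$, and (4) gives $\tau_t(u)\le\tau_t(w)+1$ for every $w\in B(u)$ with the same key. So no proposal exceeds $y_t(u)$.

Now apply (3).

**Bounded differences.** An update at $u$, including the recomputation of its latches by $Mm$, inspects only vertices within a fixed distance of $u$. It compares only values and proposals of a common latch. We claim that when two compared tuples first differ in an epoch, a round or a time, they differ there by at most an absolute constant $C$.

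Consider the epoch and round of such a tuple. They equal $(z,j)$, $(z,j+1)$ or $(z+1,0)$, where $(z,j)$ belongs to a key held nearby at time $t$ or $t-1$. For bank values this is because the first two coordinates of a proposal increase with the proposer's key, so they are attained by a neighbor's latest proposal.

Lemma A3(c) bounds the difference between nearby epochs, and between nearby rounds of the same epoch. It also bounds the round of a key that lies near a key of smaller epoch. This last bound covers comparisons with $(z+1,0)$.

For times, (4) shows that two holders of one key at distance $d$ acquired it at most $d$ steps apart. If $w$ announces or issues $\kappa$ at time $t$, then $K_t(w)<\kappa$. So a vertex at distance $d$ that currently holds $\kappa$ acquired it after time $t-d$. This proves the claim.

Fix an even $r>2C$, and store epochs, rounds and times modulo $r$. By the claim, the residues determine every comparison made in the run. They also support increments, resets to zero and the parity of a round. So the protocol runs on finitely many local states, with a rule that depends on $t\bmod r$.

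**Guardedness.** Encode local states by Boolean variables, with the initial state encoded by all zeros. Define the rules arbitrarily on configurations that never occur.

The rules quantify only over sets $N(\cdot)$ and $B(\cdot)$. By (3), "some vertex of $B(u)$ satisfies $\psi$" is expressed by $\Diamond(\psi\lor\Diamond\psi)$. After finite case distinctions on local values, the rules are therefore modal formulas.

Outside these quantifiers, the rule for $u$ reads only $\mathsf{atp}(u)$ and the latches of $u$. It does not read its own report there. By Lemma A1, we may replace each such latch value $y(u)$ by $Mm\,y(u)$. Every variable then lies under a modality.

Composing the $r$ rules gives a single guarded system $\bar X\leftarrow\bar\varphi$ of modal formulas. Its stage $t$ encodes the protocol at time $rt$. By Step 3, its stages converge and their limit determines the output.

### Step 5: from a guarded system to a table

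**Equalizing depths.** Write $\varphi_i=b_i(\Diamond\psi_1,\dots,\Diamond\psi_n)$, where $b_i$ is Boolean and may mention atomic types, and $\psi_1=\top$. Put $U_l^0=\emptyset$ and $U_l^{t+1}=\Diamond\psi_l(\bar X^t)$. Then $X_i^t=U_1^t\land b_i(\bar U^t)$ for all $t\ge0$. So the sets $\bar U^t$ evolve by modal formulas in $\bar U$, and they converge.

Add variables $L_l$ with $L_l^t=\Box U_l^t$. They start empty because no vertex is isolated, and they too evolve by modal formulas in $\bar U$. By Lemma A1, $U_l^t=\Diamond L_l^t$ at every stage.

Rewriting $U_l$ as $\Diamond L_l$, or $L_l$ as $\Box U_l$, moves an occurrence one modality deeper without changing the stages. So we may assume that all update formulas have modal depth at most $k$, for some $k\ge2$, and that every variable occurs at depth exactly $k$.

Let $\theta_0(u)$ consist of $\mathsf{atp}(u)$ and the values of $\bar U,\bar L$ at $u$. Put
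$$\theta_{d+1}(u)=\big(\mathsf{atp}(u),\{\theta_d(v)\mid v\in N(u)\}\big).$$
Each $\theta_d$ has finitely many possible values. The next value of $\theta_0(u)$ is a function $G$ of $\theta_k(u)$.

**The table.** Table values are tuples $(s_0,\dots,s_{k-1})$, where $s_d$ is a possible value of $\theta_d$ or is undefined. Call a set $S$ of such tuples *$d$-ready* if it is nonempty and all its members have $s_d$ defined. In that case, let $S[d]$ be the set of those components. Define $\mathcal T(\alpha,S)$ as follows.

- For $1\le d<k$, put $s_d=(\alpha,S[d-1])$ if $S$ is $(d-1)$-ready. Otherwise leave $s_d$ undefined.
- Put $s_0=G(\alpha,S[k-1])$ if $S$ is $(k-1)$-ready. Otherwise put $s_0=(\alpha,\bar0)$.

By induction on $t$, component $s_d$ of $E_u^t$ is undefined for $t<d$. For $t\ge d$, it equals $\theta_d(u)$ at stage $\lfloor(t-d)/k\rfloor$. So the game converges, and its limit determines the output.

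On an arbitrary undirected graph, the game runs independently on each component. An isolated vertex of type $\alpha$ stays at $\mathcal T(\alpha,\emptyset)$. This value records $\alpha$ and has $s_1$ undefined, so it is not the limit of any non-isolated vertex. Define its readout as the truth value of the formula on an isolated vertex of type $\alpha$.

Lemma 2 now gives the net. Every step of the construction is effective. ∎

**Proof of Corollary 11.** (i) Put the formula in guarded form and express $\nu$ by $\mu$ and negation. On finite graphs, $\mu X.\varphi$ equals $\mathbf{pfp}_1[X\leftarrow\varphi]$. Apply Theorem 10.

(ii) A game can be run to convergence in linear space.

Conversely, for $c\in\mathbb Z_3$, let $[c]$ say that the second component of the atomic type is $c$. On encoded words,
$$X\equiv\bigvee_c\big([c]\land\Diamond\Diamond([c]\land X)\big).$$
Also, $\bigvee_c([c]\land\Diamond([c\pm1]\land X))$ says that $X$ holds at the right or left neighbor. So a guarded system can update each cell from its own contents and those of its two neighbors, and it can detect the ends of the word.

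A language in $\mathrm{DSPACE}(n)$ is decided by a one-tape machine that stays within the input cells and halts at the first cell. Let stage 1 load the initial configuration, let each later stage perform one move, and let the halting configuration repeat. This defines the language in GPFP, and Theorem 10 applies.

Finally, $\mathrm{DSPACE}(n)$ contains PSPACE-complete languages and non-regular languages. By the Büchi–Elgot–Trakhtenbrot theorem, MSO defines only regular languages on encoded words. ∎

**Proof of Proposition 12.** Use four atomic types $a,b,e,h$. Put $\varphi_A=\Diamond(e\lor(a\land A))$ and $\varphi_B=\Diamond(e\lor(b\land B))$, and consider
$$A\leftarrow\varphi_A,\qquad B\leftarrow\varphi_B,\qquad D\leftarrow D\lor(\neg A\land\neg B\land\varphi_A\land\varphi_B).$$
The stages increase, and $D$ collects the vertices that enter $A$ and $B$ at the same stage.

Suppose an admissible net with vocabulary $\mathcal V$ computes $D$, and let $n>|\mathcal V|$. For each $i\le n$, take a path of $i$ vertices of type $a$ followed by one of type $e$, and call its first vertex $a_i$. Take similar paths of type $b$, with first vertices $b_i$. For all $i,j\le n$, add a vertex $h_{ij}$ of type $h$ adjacent only to $a_i$ and $b_j$.

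The vertex $h_{ij}$ enters $A$ at stage $i+1$ and $B$ at stage $j+1$. So it lies in $D$ iff $i=j$.

By the pigeonhole principle, $\lambda(a_i)=\lambda(a_{i'})$ for some $i\ne i'$. Equation (1) then gives $\lambda(h_{ii})=\lambda(h_{i'i})$, although only the first of these two vertices lies in $D$. This is a contradiction. ∎
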